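# Exact Averaging with Fixed Weights: Diameter-Time Gossip on Geometric Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract— We study distributed averaging by nonnegative linear iterations in which each node stores one number and the weights are constant or repeat with a short period. For a geometric random graph on the unit square with radius $C\sqrt{\log n/n}\le r\le n^{-1/3}$, we show that with high probability there are ten weighted matchings which, repeated in turn, compute the average exactly in $O(1/r)$ time slots. This is the order of the diameter. Their product is a single doubly stochastic matrix on the graph whose nontrivial eigenvalues are all zero, whereas every symmetric one has an eigenvalue $1-O(r^2)$.**

**Every connected graph has an exact scheme with at most $3(n-1)$ weighted exchanges per period, which finishes in $n-1$ periods. On the $L\times L$ grid with $L\ge4$ even, no constant doubly stochastic matrix is exact, but we give one with asymptotic convergence factor $1/3+O(L^{-1/2})$. We also determine the worst-case order of the ratio between the edge expansion and the spectral gap of a doubly stochastic matrix.**

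## I. Introduction

Let $\mathcal G$ be a connected graph on $n$ nodes, with a value $x_i(0)$ at node $i$. The nodes are to compute the average of these values by an iteration $x(t+1)=W(t)x(t)$. We take the matrices to be doubly stochastic, so that sums are preserved and every update is a convex combination. A matrix *lies on* $\mathcal G$ if its off-diagonal entries vanish outside the edges. We write $J=\mathbf 1\mathbf 1^T/n$ for the averaging matrix of the appropriate size, and $\rho$ for the spectral radius.

An *exchange* of weight $a\in[0,1]$ between nodes $i$ and $j$ is the matrix

$$W_{ij}(a)=I-a(e_i-e_j)(e_i-e_j)^T. \tag{1}$$

Weight $1/2$ averages the two values, and weight $1$ swaps them. Under the gossip constraint, a time *slot* consists of exchanges along a matching of $\mathcal G$. A *periodic scheme* repeats a fixed list of slots, and its *matrix* $W$ is the product over one period.

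Boyd, Ghosh, Prabhakar and Shah [BGPS04] set periodic schemes aside because the best order of exchanges is hard to find. They choose the exchanges at random and minimize $\rho(\overline W-J)$, where the mean matrix $\overline W$ is symmetric. This is a semidefinite program, but on geometric networks its optimum is poor. Indeed, suppose $W$ is symmetric, doubly stochastic and lies on $\mathcal G$, and $f$ is a nonconstant vector that changes by at most $\delta$ along each edge. The Rayleigh quotient gives

$$\rho(W-J)\ \ge\ 1-\frac{n\delta^2}{2\|f-Jf\|^2}. \tag{2}$$

The standard model of a sensor network is the graph $\mathcal G(n,r)$, in which $n$ independent uniform points of the unit square are joined when their distance is at most $r$. Taking $f$ to be a coordinate in (2) gives $\rho\ge1-7r^2$ with high probability. Symmetric weights therefore need order $r^{-2}\log\epsilon^{-1}$ steps to reach accuracy $\epsilon$, although the diameter has order $1/r$.

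We ask how fast the iteration can be when symmetry is dropped, but each node still stores one number and follows a short fixed rule. Our main result, Theorem 2, answers this on $\mathcal G(n,r)$ for $C\sqrt{\log n/n}\le r\le n^{-1/3}$. With high probability the *exact* average is reached in $O(1/r)$ steps, both by a gossip scheme of period ten and by a constant doubly stochastic matrix. No algorithm of any kind is faster by more than a constant factor. The weights are computed in advance from the node positions, and they are in general different from $1/2$.

### A. Related Work

The fastest symmetric weights are studied in [XB03], [BDX04], and the $r^{-2}$ scaling of randomized gossip in [BGPS06]. Without symmetry the optimization is not convex. On the cycle, [GHV15] conjectures that asymmetry does not improve the spectral gap at all.

Lifted Markov chains gain speed by keeping several values per node [DHN00], [CLP99], [JSS09]. On $\mathcal G(n,r)$ they reach accuracy $\epsilon$ in $O(r^{-1}\log\epsilon^{-1})$ steps [LZD07]. A suitably initialized lift with order $Dn^2$ states is exact in about $D$ steps, where $D$ is the diameter [ATS17]. Our iterations use no extra states.

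Exact averaging is also known to be possible when the weights may vary throughout the run [Ko10], [HJOV14]. If every exchange has weight $1/2$, then $n$ must be a power of two [SLJJ12]. The standard sparse example of an exact *constant* matrix is on the de Bruijn graph [DCZ09], which has no low-dimensional geometry. Mehta and Schulman [MS20] construct exact matrices with small edge expansion; we return to their question in §V.

The weights that we use on a path are those of a running mean. In edge coordinates, this case is an instance of the fact that successive overrelaxation for a tridiagonal system is nilpotent when its parameters are taken from the elimination pivots [IM99]. The independence of the spectrum from the order of exchanges has precedent in [YAM+17]. We therefore regard the path as a known starting point. Our contribution is the passage to geometric graphs with any number of nodes, to arbitrary graphs, and to constant nearest-neighbour weights on the grid.

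### B. Organization

In §II we give two operations that preserve exactness, and apply them to arbitrary graphs. In §III we prove the main theorem. In §IV we consider the best convergence factor of a constant matrix. Finally, §V draws consequences for Markov chains and randomized gossip.

## II. Exact convergence of periodic gossip

### A. Ports

Call a doubly stochastic matrix $W$ on $m$ nodes *$t$-exact* if $W^t=J$, and *exact* if this holds for some $t\ge0$. Call a node $p$ a *port* of $W$ if

$$(W^k)_{pp}=1/m\qquad\text{for all }k\ge1.$$

Thus an amount added at a port appears, when observed at that port, to have been spread evenly after one step. Both notions are unchanged by transposing $W$. The next lemma shows that a path can be attached at a port.

*Lemma 1:* Let $W$ be $t_0$-exact on $m$ nodes, with port $q_0$. Add new nodes $q_1,\dots,q_c$, and let $S$ be the product, in any order, of the exchanges

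$$T_k=W_{q_{k-1}q_k}\!\left(\frac{m+k-1}{m+k}\right),\qquad k=1,\dots,c.$$

Then $W'=S(W\oplus I)$ is $(2t_0+c)$-exact, with port $q_c$.

*Proof:* The case $c=0$ is trivial. Let $x(t+1)=W'x(t)$ with $\mathbf 1^Tx(0)=0$. Write $v(t)$ for the restriction of $x(t)$ to the old nodes, $\mu(t)$ for the mean of $v(t)$, and $p=q_0$.

The only old node that $S$ changes is $p$. Hence $v(t+1)=Wv(t)+u(t)e_p$ for some scalars $u(t)$. Since $p$ is a port, each $u(s)$ with $s<t$ contributes $u(s)/m$ both to $(Wv(t))_p$ and to $\mu(t)$. Therefore

$$(Wv(t))_p-\mu(t)=(W^{t+1}v(0))_p-\mu(0). \tag{3}$$

The right side vanishes for $t\ge t_0$. If $v(0)$ is constant, it vanishes for all $t\ge0$.

Suppose first that $c=1$, and put $q=q_1$. As $x_q(t)=-m\mu(t)$,

$$x_q(t+1)=\frac{x_q(t)+m(Wv(t))_p}{m+1}=\frac m{m+1}\big[(Wv(t))_p-\mu(t)\big].$$

For $t>t_0$ we get $x_q(t)=\mu(t)=(Wv(t))_p=0$. From then on the exchange does nothing, and $v(t)$ vanishes after $t_0$ more steps. So $W'$ is exact. For $x(0)=e_q-\mathbf 1/(m+1)$, the vector $v(0)$ is constant, so $x_q(t)=0$ for all $t\ge1$. This says that $q$ is a port.

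For $c\ge2$, let $W''$ be the matrix obtained by omitting $q_c$ and $T_c$. By induction it is exact, with port $q_{c-1}$. The factor $T_c$ commutes with every factor of $W'$ except $T_{c-1}$. Hence $W'$ equals $T_c(W''\oplus1)$ or $(W''\oplus1)T_c$. The case $c=1$, applied to $W''$ or to its transpose, shows that $W'$ is exact with port $q_c$.

It remains to bound the time. Let $y(t)\in\mathbf R^c$ list the values at the new nodes. For $t\ge t_0$, (3) gives $(Wv(t))_p=\mu(t)=-\mathbf 1^Ty(t)/m$. Thus $y(t+1)=Ry(t)$ for a fixed $c\times c$ matrix $R$. By exactness some power of $R$ annihilates $y(t_0)$, so $R^c$ does. From time $t_0+c$ on, we have $y=0$ and $\mu=0$, and the exchanges do nothing. After $t_0$ further steps $v=0$. ■

### B. Paths and products

A single node is $0$-exact and is its own port. Lemma 1 therefore gives the following.

*Corollary 1:* The product of the exchanges $W_{k,k+1}(k/(k+1))$, $1\le k<n$, in any order, is $(n-1)$-exact with port $n$.

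Let $A_n$ be the product in which the odd $k$ form one slot and the even $k$ form another. Then $(A_n)_{ij}=0$ for $|i-j|>2$.

*Lemma 2:* For $i=1,2$, let $W_i$ be a $t_i$-exact product of $s_i$ slots, with port $p_i$. Then $W_1\otimes W_2$ is a $\max(t_1,t_2)$-exact product of $s_1+s_2$ slots on the Cartesian product graph, with port $(p_1,p_2)$.

*Proof:* We have $(W_1\otimes W_2)^k=W_1^k\otimes W_2^k$ and $W_1\otimes W_2=(W_1\otimes I)(I\otimes W_2)$. The Kronecker product of a slot with an identity matrix is a slot. ■

For example, $A_L\otimes A_L$ is a scheme of period four on the $L\times L$ grid. It finishes in $4(L-1)$ slots, which is twice the diameter.

### C. Arbitrary graphs

Let $\mathcal G^5$ be the graph that joins nodes at distance at most five in $\mathcal G$.

*Theorem 1:* Let $\mathcal G$ be connected, with $n\ge2$ nodes and maximum degree $\Delta$.

(a) There is a periodic scheme on $\mathcal G$, with at most $3(n-1)$ exchanges and $40\Delta$ slots per period, whose matrix is $(n-1)$-exact.

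(b) There is an $(n-1)$-exact matrix that lies on $\mathcal G^5$.

*Proof:* We use the ordering of Sekanina [Sek60]. Make a depth-first tour of a rooted spanning tree. List each node of even depth at its first visit, and each node of odd depth at its last visit.

After an even node is listed, the tour moves to an odd node. It either lists that node or descends to a new even node. So the next listing comes within two steps. After an odd node is listed, the tour moves to its parent and then, unless it ends, to an odd node. It again either lists that node or descends to a new even node. So the next listing comes within three steps, and a gap of three ends at an even node.

Nodes at most two places apart in the list are therefore within distance five. Placing $A_n$ on the list proves (b).

For (a), join consecutive nodes of the list by their tree paths. The tour crosses each tree edge twice, so each edge lies on at most two of these paths. An exchange between the ends of a path of length $d$ can be made with $d-1$ swaps, one exchange, and the same swaps in reverse. Summing $2d-1$ over the $n-1$ paths gives at most $3(n-1)$.

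Each node lies on at most $2\Delta$ paths, and each path has at most four nodes. Greedy colouring thus divides the paths into at most $8\Delta$ classes of node-disjoint paths. Each class takes at most five slots. Corollary 1 applies to the resulting order of exchanges. ■

Any convergent periodic scheme needs $n-1$ exchanges per period, so the count in (a) is within a factor of three of the minimum.

## III. Algorithm for geometric random graphs

*Theorem 2:* There is a constant $C$ such that the following holds for all large $n$ and

$$C\sqrt{\log n/n}\le r\le n^{-1/3}.$$

With probability at least $1-1/n$, there is a periodic scheme on $\mathcal G(n,r)$ with ten slots per period whose matrix $W$ lies on $\mathcal G(n,r)$ and satisfies

$$W^t=J\qquad\text{for all }t\ge C/r.$$

With high probability some two nodes are at distance at least $1/2$. Every exact algorithm then needs at least $1/(2r)$ steps, so the order of the bound is optimal.

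There are two difficulties. The number $n$ need not have suitable factors, so Lemma 2 alone does not suffice. Also, random points cannot be matched to a regular lattice with displacement $O(\sqrt{\log n/n})$ [LS89]. We handle the first with Lemma 1, and the second by deforming the lattice.

### A. A scheme on exactly $n$ nodes

*Lemma 3:* Let $L$ be an integer with $L^2\le n\le L^3$. There is a ten-slot scheme on $n$ abstract nodes whose matrix is $11L$-exact. Moreover, the unit square can be divided into rectangles $R_v$ of area $1/n$, one for each node, so that

$$|z-z'|\le10/L\qquad\text{for all }z\in R_v,\ z'\in R_{v'} \tag{4}$$

whenever $v$ and $v'$ make an exchange.

*Proof:* Put $M=\lfloor n/L^2\rfloor$, so that $1\le M\le L$. Divide with remainder twice:

$$n=NM+c_0,\quad 0\le c_0<M,\qquad\qquad N=LL'+c_1,\quad 0\le c_1<L.$$

Then $L^2\le N<2L^2$, so $L\le L'<2L$. We build the scheme in four steps, using Lemmas 1 and 2. Each attached path is run in two slots.

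| Step | Nodes | Slots | Periods sufficient |
|---|---|---|---|
| Form $A_L\otimes A_{L'}$ | $LL'$ | 4 | $2L$ |
| Attach $c_1$ nodes at the port | $N$ | 6 | $5L$ |
| Take the product with $A_M$ | $NM$ | 8 | $5L$ |
| Attach $c_0$ nodes at the port | $n$ | 10 | $11L$ |

Next we assign each node a site in $\mathbf Z^2$. The nodes of the first step have the sites $(i,j)$ with $1\le i\le L$ and $1\le j\le L'$, and the port is $(L,L')$. The $c_1$ attached nodes have the sites $(L,L'+1),(L-1,L'+1),\dots$. In the third step, the $M$ copies of a node keep its site. The last $c_0$ nodes share the site of the port to which they are attached. Every exchange is then between equal or adjacent sites.

Let $n_i$ be the number of nodes in column $i$, so that $L'M\le n_i\le(L'+2)M$. Cut the square into consecutive vertical strips of widths $n_i/n\le3/L$. Cut strip $i$ horizontally into $n_i$ equal rectangles, and assign them to its nodes in order of increasing $j$. The rectangle of a node in row $j$ lies between the heights $(j-1)/(L'+2)$ and $(j+1)/L'$, hence within $3/L$ of height $j/L'$.

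Points belonging to equal or adjacent sites thus differ by at most $6/L$ horizontally and $7/L$ vertically. This proves (4). ■

### B. Deforming the square

Let $X_1,\dots,X_n$ be the random points. The next lemma uses Moser's flow method [Mos65]. That density fluctuations summable over scales give a Lipschitz map is the principle of [BK02].

*Lemma 4:* There is a constant $C_1$ such that, for large $n$ and $\sigma=C_1\sqrt{\log n/n}$, the points have the following property with probability at least $1-1/n$. There are an $8$-Lipschitz map $\Psi$ of the square into itself, and a coupling of a uniform point $U$ of the square with a uniform index $K\in\{1,\dots,n\}$, such that

$$|\Psi(U)-X_K|\le\sqrt2\,\sigma\quad\text{almost surely}.$$

*Proof:* Fix a smooth probability density $\varphi$ supported in $[-1,1]^2$, even in each coordinate, with $\sum_{k\in\mathbf Z^2}\varphi(z-k)=1$. For example, convolve the indicator of $[-\frac12,\frac12]^2$ with a small radial bump. Put

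$$\varphi_s(z)=s^{-2}\varphi(z/s),\qquad \psi_s(z)=(z/s)\,\varphi_s(z).$$

Then $\partial_s\varphi_s+\operatorname{div}\psi_s=0$.

Let $\Gamma$ be the group generated by reflections in the sides of the square. It consists of the coordinate sign changes followed by translations in $2\mathbf Z^2$. For $\sigma\le s\le2$ define

$$p_s(z)=\frac1n\sum_{i}\sum_{\gamma\in\Gamma}\varphi_s(z-\gamma X_i),\qquad
b_s(z)=\frac1n\sum_{i}\sum_{\gamma\in\Gamma}\psi_s(z-\gamma X_i).$$

These satisfy $\partial_sp_s+\operatorname{div}b_s=0$. Also $p_2\equiv1$, since each of the four sign changes contributes $1/4$.

The images of the square under $\Gamma$ tile the plane. Hence $Ep_s\equiv1$ and $Eb_s\equiv0$, and the spatial derivatives have mean zero. We claim that with probability at least $1-1/n$, for all $s$ and $z$,

$$|p_s-1|,\quad |b_s|,\quad s|\nabla p_s|,\quad s\|\nabla b_s\|\ \le\ \frac{\sigma}{2s}. \tag{5}$$

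For fixed $(s,z)$, each coordinate of $p_s$, $b_s$, $s\nabla p_s$ and $s\nabla b_s$ is an average of $n$ i.i.d. terms. Each term has size $O(s^{-2})$ and is nonzero with probability $O(s^2)$, so its variance is $O(s^{-2})$. By Bernstein's inequality, a deviation of $\sigma/(8s)$ has probability at most $2\exp(-c'n\sigma^2)=2n^{-c'C_1^2}$, for an absolute constant $c'>0$. The functions are periodic in $z$, and their Lipschitz constants in $(s,z)$ are bounded by a fixed power of $n$. A union bound over a net of polynomial size proves (5) when $C_1$ is large.

By (5), $p_s\ge1/2$, and the velocity field $w_s=b_s/p_s$ satisfies

$$\|\nabla w_s\|\le2\|\nabla b_s\|+4|b_s||\nabla p_s|\le2\sigma/s^2.$$

By reflection symmetry, $w_s$ is tangent to the sides of the square, so its flow preserves the square. Let $\Psi$ be the flow map from $s=2$ down to $s=\sigma$. By Gronwall's inequality, its Lipschitz constant is at most $\exp\int_\sigma^2 2\sigma s^{-2}\,ds\le e^2<8$. By the continuity equation, $\Psi(U)$ has density $p_\sigma$ on the square.

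Finally, let $Z$ have density $\varphi$ and be independent of $K$. The point obtained by reflecting $X_K+\sigma Z$ back into the square also has density $p_\sigma$, and it lies within $\sqrt2\sigma$ of $X_K$. Define $U$ as its preimage under $\Psi$. ■

### C. Proof of Theorem 2

Take $L=\lceil1600/r\rceil$. For $C$ and $n$ large, the lower bound on $r$ gives $L^2\le n$ and $\sigma\le r/60$. The upper bound gives $n\le L^3$. Apply Lemmas 3 and 4.

Let $V$ be the abstract node whose rectangle contains $U$. Both $V$ and $K$ are uniform on $n$ values, so the matrix with entries $n\Pr(V=v,K=k)$ is doubly stochastic. By Birkhoff's theorem, its support contains a bijection $\pi$. For each $v$ there is consequently a point $z_v\in R_v$ with $|\Psi(z_v)-X_{\pi(v)}|\le\sqrt2\sigma$.

Let the point $X_{\pi(v)}$ play the role of node $v$. If $v$ and $v'$ make an exchange, (4) gives

$$|X_{\pi(v)}-X_{\pi(v')}|\le2\sqrt2\,\sigma+80/L\le r/10.$$

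So all ten slots are matchings of $\mathcal G(n,r)$. A nonzero entry of their product $W$ joins two points linked by at most ten exchanges, so $W$ also lies on $\mathcal G(n,r)$. It is $11L$-exact, and $11L\le C/r$ for $C$ large. ■

The scheme needs no common starting time or restart. If the values are altered during the run, the new average is reached within $11L+1$ periods. Small errors in the weights have a small effect: if $\widehat W$ is doubly stochastic and $W^t=J$, telescoping gives $\|\widehat W^t-J\|\le t\|\widehat W-W\|$.

## IV. Optimizing the rate without symmetry

Let $\rho^\star(\mathcal G)$ be the optimal value of the problem

$$\begin{array}{ll}\text{minimize}&\rho(W-J)\\ \text{subject to}&W\text{ is doubly stochastic and lies on }\mathcal G.\end{array} \tag{6}$$

With the added constraint $W=W^T$, this is the fastest mixing problem of [BDX04]. We have shown that $\rho^\star(\mathcal G^5)=0$ for every connected $\mathcal G$. Since adding edges cannot increase $\rho^\star$, we also have $\rho^\star(\mathcal G(n,r))=0$ with high probability for every $r\ge C\sqrt{\log n/n}$. Some local structure is necessary for this.

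*Lemma 5:* If $\mathcal G$ has $n\ge3$ nodes and no triangle, then $\rho^\star(\mathcal G)>0$.

*Proof:* The minimum in (6) is attained. Suppose $\rho(W-J)=0$. Then $W$ is irreducible and $\operatorname{tr}W^2=\operatorname{tr}W^3=1$.

Put $S_{ij}=\sqrt{W_{ij}W_{ji}}$. A closed walk of length at most three visits at most two nodes, so $\operatorname{tr}S^2=\operatorname{tr}S^3=1$. The eigenvalues of $S$ are real. Hence one of them is $1$ and the rest are $0$, that is, $S=vv^T$ for a unit vector $v$.

The support of $v$ is a clique, so it has at most two nodes. On it, $W$ and $S$ have the same trace and determinant. Thus a proper principal submatrix of $W$ has eigenvalue $1$, contradicting the Perron–Frobenius theorem. ■

In particular, the grid has no exact constant matrix. By (2), symmetric weights on the $L\times L$ grid have $\rho\ge1-6/(L^2-1)$. Nevertheless, for even $L$ the optimum of (6) is bounded away from one.

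*Theorem 3:* Let $L\ge4$ be even and $n=L^2$. There is a doubly stochastic matrix $W$ on the $L\times L$ grid with

$$\rho(W-J)\le\frac13+\frac2{3\sqrt L}.$$

It satisfies $\|W^t-J\|\le\epsilon$ after $t=O(n+\log\epsilon^{-1})$ steps.

Symmetric weights need order $n\log\epsilon^{-1}$ steps.

*Proof:* Group the rows into bands of two, and traverse the bands in alternating directions. Cut this route into pieces: a $2\times2$ square at each end of a band where the route turns, and vertical dominoes elsewhere.

Consecutive pieces are joined by two parallel edges, from the *outgoing side* of one to the *incoming side* of the next. For a domino, both sides are the domino itself. For a square, the two sides share one node, its *inner corner*.

We add the pieces in order. When $2m$ nodes are covered, we maintain a nonnegative matrix $A$ on them, lying on the grid. We also label the last outgoing side $\{s,o\}$ so that $A+e_oe_s^T$ is doubly stochastic. Define the formal power series

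$$D=\det(I-zA),\qquad F=z\,[(I-zA)^{-1}]_{so}.$$

Here $F$ sums the weights of the walks from $s$ to $o$, with a factor $z$ for each node visit. With $\zeta=z^2$, we maintain

$$F=\frac{\zeta}{m-(m-1)\zeta},\qquad D=H(\zeta)\Big(1-\frac{m-1}m\zeta\Big), \tag{7}$$

for a polynomial $H$ determined below. For the first domino we take $A=e_se_o^T$ and $H=1$. Transposing $A$ and interchanging $s$ with $o$ preserves all these properties.

Suppose the next piece brings the number of nodes to $2m'$. Put

$$a=1/m',\qquad f=ma,\qquad Q=1-(1-a)\zeta.$$

First set $A_{os}=1-f$. By the matrix determinant lemma, $D$ becomes $D(1-(1-f)F)=HQ$. The series $F$ becomes $\widetilde F=F/(1-(1-f)F)$, and (7) gives

$$f^2\widetilde F=fa\zeta/Q. \tag{8}$$

*Case (i): the piece is a domino.* Here $f=1-a$. Let $s'$ and $o'$ be its nodes adjacent to $s$ and $o$. Set

$$A_{s's}=A_{oo'}=f,\qquad A_{s'o'}=a.$$

Then $A+e_{o'}e_{s'}^T$ is doubly stochastic. The new nodes lie on no cycle of $A$, so $D'=HQ$. By (8),

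$$F'=\zeta(a+f^2\widetilde F)=a\zeta(Q+f\zeta)/Q=a\zeta/Q.$$

This is (7) for $m'$, with the same $H$.

*Case (ii): the piece is a square.* Here $f=1-2a$. Name its nodes $s',g,h,o'$ in cyclic order, where $s'$ is the inner corner and $\{s',g\}$ is the incoming side. After transposing if necessary, $s'$ is adjacent to $s$ and $g$ is adjacent to $o$. Set

$$A_{s's}=A_{og}=f,\quad A_{s'g}=A_{s'o'}=A_{hg}=a,\quad A_{gh}=1,\quad A_{ho'}=1-a.$$

Again $A+e_{o'}e_{s'}^T$ is doubly stochastic. The only new cycle is $g\to h\to g$, so $D'=HQ(1-a\zeta)$. By (8), $a+f^2\widetilde F=a(1-a\zeta)/Q$. A walk from $s'$ to $o'$ either goes there directly or passes through $g$ and $h$. Therefore

$$F'=a\zeta+\zeta^2\,(a+f^2\widetilde F)\,\frac{1-a}{1-a\zeta}
=a\zeta\,\frac{Q+(1-a)\zeta}{Q}=\frac{a\zeta}Q.$$

This is (7) for $m'$, with $H$ multiplied by $1-\zeta/m'$.

When the grid is covered, put $P=A+e_oe_s^T$. Then

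$$\det(I-zP)=D(1-F)=H(z^2)(1-z^2).$$

Every square has $m'\ge L$. So $P$ has the simple eigenvalues $1$ and $-1$, and its other eigenvalues lie in $[-L^{-1/2},L^{-1/2}]$. The matrix $W=(I+2P)/3$ has the stated convergence factor, which is at most $2/3$.

For the last claim, put $B=W-J$, so that $\|B\|\le1$. On the circle $|\lambda|=5/6$,

$$\|(\lambda I-B)^{-1}\|\le\frac{\|\lambda I-B\|^{n-1}}{|\det(\lambda I-B)|}\le12^n.$$

Cauchy's formula gives $\|W^t-J\|=\|B^t\|\le12^n(5/6)^t$ for $t\ge1$. ■

## V. Relation to Markov chains

A $t$-exact matrix is the transition matrix of a Markov chain that is exactly uniform after $t$ steps from every starting state. Theorem 2 thus gives such a chain on $\mathcal G(n,r)$, with $t$ of the order of the diameter.

For symmetric chains, a large spectral gap rules out bottlenecks. Mehta and Schulman [MS20] asked how much of this survives without symmetry. Define the edge expansion

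$$\phi(W)=\min_{0<|S|\le n/2}\frac1{|S|}\sum_{i\in S,\ j\notin S}W_{ij},$$

and let $\lambda_2$ be a nontrivial eigenvalue of largest real part. They prove that every doubly stochastic matrix satisfies $\phi\ge(1-\operatorname{Re}\lambda_2)/(35n)$. They also construct examples with $\phi\le(1-\operatorname{Re}\lambda_2)/\sqrt n$. A candidate family of order $1/n$, whose nonnegativity is conjectured, appears in [Meh22]. The matrices $A_n$ show that the lower bound has the right order.

*Corollary 2:* For $n\ge2$, the infimum of $\phi/(1-\operatorname{Re}\lambda_2)$ over irreducible doubly stochastic $n\times n$ matrices lies between $1/(35n)$ and $2/n$.

*Proof:* For $A_n$ we have $\lambda_2=0$. Let $S=\{1,\dots,k\}$ with $k=\lfloor n/2\rfloor$. Only one exchange crosses this cut, so $\mathbf 1_S^TA_n\mathbf 1_{S^c}=k/(k+1)$. Hence $\phi(A_n)\le1/(k+1)\le2/n$. ■

Finally, we return to randomized gossip. The general model of [BGPS04, §II] allows i.i.d. doubly stochastic matrices on $\mathcal G$ with at most one nonzero off-diagonal entry per column. In this model a node sends to one neighbour and may receive from a different one. The averaging time $T_{\rm ave}(\epsilon)$ is the first time from which

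$$\Pr\big(\|x(t)-Jx(0)\|^2\ge\epsilon\|x(0)\|^2\big)\le\epsilon\qquad\text{for every }x(0)\ne0.$$

*Theorem 4:* If a $t_0$-exact matrix $W$ lies on $\mathcal G$, then this model contains an algorithm with $T_{\rm ave}(\epsilon)\le2t_0\lceil5\log\epsilon^{-1}\rceil$ for all $0<\epsilon<1$.

*Proof:* By Birkhoff's theorem, $W$ is the mean of a random permutation matrix $\Pi$ that lies on $\mathcal G$. Use i.i.d. copies $Z(t)$ of $(I+\Pi)/2$. Their mean is $\overline Z=(I+W)/2$. In the binomial expansion of $\overline Z^{\,2t_0}$, the powers $W^k$ with $k\ge t_0$ equal $J$ and carry at least half of the weight. So $\|\overline Z^{\,2t_0}-J\|\le1/2$.

Let $y(t)=x(t)-Jx(0)$. Then $y(t+1)=\overline Zy(t)+\xi(t)$, where the $\xi(t)=(Z(t)-\overline Z)y(t)$ are martingale differences. Bounding a variance by a second moment, and then using the parallelogram identity, we get

$$E\|\xi(t)\|^2\le E\|Z(t)y(t)-y(t)\|^2=E\|y(t)\|^2-E\|y(t+1)\|^2.$$

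Since $\|\overline Z\|\le1$, orthogonality of the martingale differences gives

$$E\|y(2t_0)\|^2\le\tfrac14\|y(0)\|^2+\|y(0)\|^2-E\|y(2t_0)\|^2.$$

Each block of $2t_0$ steps therefore multiplies the mean square error by at most $5/8$. After $\lceil5\log\epsilon^{-1}\rceil$ blocks it is at most $\epsilon^2\|x(0)\|^2$, and it never increases. Markov's inequality completes the proof. ■

Under the hypotheses of Theorem 2, this gives $T_{\rm ave}(\epsilon)=O(r^{-1}\log\epsilon^{-1})$. By (2) and [BGPS04, Theorem 1], algorithms with a symmetric mean need order $r^{-2}\log\epsilon^{-1}$ steps for small $\epsilon$.

## VI. Conclusion

On geometric random graphs with radius between a constant multiple of the connectivity radius and $n^{-1/3}$, one stored number per node and a fixed nonnegative rule suffice to compute the exact average in the order of the diameter. The rule can be a constant matrix or a gossip scheme of period ten. On square grids of even side, a constant matrix attains a convergence factor bounded away from one.

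Our constructions assume synchronous slots and centrally computed weights, and we have not optimized the constants. For arbitrary graphs we have proved exactness only after $n-1$ periods. We do not know whether a short period can always achieve exactness in nearly the time allowed by the bottlenecks of the graph.

## References

[ATS17] S. Apers, F. Ticozzi, and A. Sarlette. Lifting Markov chains to mix faster: Limits and opportunities. arXiv:1705.08253, 2017.

[BDX04] S. Boyd, P. Diaconis, and L. Xiao. Fastest mixing Markov chain on a graph. *SIAM Review*, 46, 2004.

[BGPS04] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah. Analysis and optimization of randomized gossip algorithms. In *Proc. IEEE Conference on Decision and Control*, 2004.

[BGPS06] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah. Randomized gossip algorithms. *IEEE Trans. Information Theory*, 52, 2006.

[BK02] D. Burago and B. Kleiner. Rectifying separated nets. *Geometric and Functional Analysis*, 12, 2002.

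[CLP99] F. Chen, L. Lovász, and I. Pak. Lifting Markov chains to speed up mixing. In *Proc. ACM Symposium on Theory of Computing*, 1999.

[DCZ09] J.-C. Delvenne, R. Carli, and S. Zampieri. Optimal strategies in the average consensus problem. *Systems & Control Letters*, 58, 2009.

[DHN00] P. Diaconis, S. Holmes, and R. Neal. Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability*, 10, 2000.

[GHV15] B. Gerencsér, J. Hendrickx, and P. Van Dooren. Spectral gap of Markov chains on a cycle. In *Proc. European Control Conference*, 2015.

[HJOV14] J. Hendrickx, R. Jungers, A. Olshevsky, and G. Vankeerberghen. Graph diameter, eigenvalues, and minimum-time consensus. *Automatica*, 50, 2014.

[IM99] E. Ishiwata and Y. Muroya. Improved SOR method with orderings and direct methods. *Japan Journal of Industrial and Applied Mathematics*, 16, 1999.

[JSS09] K. Jung, D. Shah, and J. Shin. Distributed averaging via lifted Markov chains. arXiv:0908.4073, 2009.

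[Ko10] C.-K. Ko. *On Matrix Factorization and Scheduling for Finite-Time Average-Consensus*. PhD thesis, Caltech, 2010.

[LS89] T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9, 1989.

[LZD07] W. Li, Y. Zhang, and H. Dai. Location-aided fast distributed consensus in wireless networks. arXiv:0707.0500, 2007.

[Meh22] J. C. Mehta. *Combinatorial and Algebraic Properties of Nonnegative Matrices*. PhD thesis, Caltech, 2022.

[Mos65] J. Moser. On the volume elements on a manifold. *Trans. American Mathematical Society*, 120, 1965.

[MS20] J. C. Mehta and L. J. Schulman. Edge expansion and spectral gap of nonnegative matrices. In *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2020.

[Sek60] M. Sekanina. On an ordering of the set of vertices of a connected graph. *Publ. Fac. Sci. Univ. Brno*, 412, 1960.

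[SLJJ12] G. Shi, B. Li, M. Johansson, and K. H. Johansson. Finite-time convergent gossiping. arXiv:1206.0992, 2012.

[XB03] L. Xiao and S. Boyd. Fast linear iterations for distributed averaging. In *Proc. IEEE Conference on Decision and Control*, 2003.

[YAM+17] C. Yu, B. D. O. Anderson, S. Mou, J. Liu, F. He, and A. S. Morse. Distributed averaging using periodic gossiping. *IEEE Trans. Automatic Control*, 62, 2017.
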